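\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{\Large\bf A Short Proof of the Dominating Set Theorem for Two
Transfer Points on a Network with Mixed Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two transfer points are to be placed on a fast network with straight edges so
as to cover the largest total weight of $N$ origin-destination pairs, the
weights being nonnegative. L\'opez-de-los-Mozos, Mesa and Sch\"obel reduced
this problem to a search among points of certain level curves. We give a short
proof of their theorem, by taking the first zero of a convex function in a
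lexicographic order. The proof also gives a rule for selecting the points that
they left arbitrary; an example shows that a rule is needed once opposite trips
are treated as one pair. The argument applies to whole edges. Given the
distances between vertices, it solves the problem with $O(|E|^2N^3)$ algebraic
operations of bounded degree, instead of $O(|V|^2|E|^2N^3)$.
\end{abstract}

\noindent{\bf Keywords}: Location; Network; Trip Covering; Finite Dominating Set

\section{Introduction}

K\"orner, Mesa, Perea, Sch\"obel and Scholz~\cite{Korner} studied where to put
two transfer points on a fast segment or tree so that as many trips as possible
use it. L\'opez-de-los-Mozos, Mesa and Sch\"obel~\cite{LMS} extended the model
to networks with cycles. Their main result \cite[Theorem~17]{LMS} states that,
on a product of two suitable subedges, either every point is optimal, or an
optimum lies in a set $\mathcal Q$ of points taken from individual level curves,
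or an optimum lies in the set $\mathcal P$ where curves of different
origin-destination pairs meet. From it they derive a finite dominating set
(FDS), that is, a finite set containing an optimal solution, and a polynomial
algorithm. A broader treatment appeared later in~\cite{LMS17}. We have seen only
the abstract of that article, and all our comments refer to~\cite{LMS}.

The proof in~\cite{LMS} classifies pairs of subedges, shows that the regions for
the two directions of travel are disjoint, describes the boundaries of these
nonconvex regions, and separates cases by the number of covered pairs.
B\'ezout's theorem is then used to count the candidates. We need none of these
steps. We keep one convex inequality for each pair covered by an optimal
solution, and look at the first point where their maximum vanishes. The proof of
the theorem uses only convexity and the intermediate value theorem. Helly's
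theorem enters afterwards, to reduce each intersection of two curves to a single
candidate.

The statement in~\cite{LMS} has two readings. As printed, it counts $(i,j)$ and
$(j,i)$ as different pairs, and we prove it in that form. However, these two
pairs have the same curves, so $\mathcal P$ then contains whole curves. To obtain
an FDS the two pairs must be merged, and after merging the theorem is false if
the points of $\mathcal Q$ are selected arbitrarily (Example~\ref{ex}). We prove
it, with the same definitions of $\mathcal P$ and $\mathcal Q$, for an explicit
selection. This second form implies the printed one.

The ingredients have a long history. Finite dominating sets on networks are
surveyed by Hooker, Garfinkel and Chen~\cite{HGC}. Intersection points of circles
are the classical candidates for planar maximal covering~\cite{Church}; a version
that adds one extreme point of each circle is \cite[Lemma~2.2]{Petrucena}. Taking
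the lexicographic minimum of an intersection of convex sets, and reducing it to
two of the sets by Helly's theorem, is a standard device
\cite[Section~8.1]{Matousek}, which Keller and Smorodinsky~\cite{KS} apply to
unions of convex sets. We adapt that device, minimizing over a zero set and
choosing the order so that the minimum falls in $\mathcal Q\cup\mathcal P$.

Section~2 recalls the model and Section~3 the form of the network distance.
Section~4 contains the theorem, the FDS, the example and the running time.
Section~5 concludes.

\section{The problem}

We follow the notation of~\cite{LMS}. Let $A_1,\dots,A_n$ be points of the plane
and let $\mathcal N=(V,E)$ be a connected network whose edges are straight
segments. Write $d$ for the shortest path distance between points of
$\mathcal N$, $\|\cdot\|$ for the Euclidean norm, and $\alpha\in(0,1)$ for the
speed factor. A trip from $A_i$ to $A_j$ that enters the network at $X_1$ and
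leaves it at $X_2$ takes time
\[
h_{ij}(X_1,X_2)=\|A_i-X_1\|+\alpha\,d(X_1,X_2)+\|X_2-A_j\|.
\]
Each origin-destination pair $(i,j)$, $i\ne j$, has a number of trips
$t_{ij}\ge0$ and an acceptance level $d_{ij}=d_{ji}$. The further condition
$0\le d_{ij}<\|A_i-A_j\|$ of~\cite{LMS} is not needed in our proofs.

\begin{definition}
The point $(X_1,X_2)\in\mathcal N^2$ \emph{covers} $(i,j)$ if
\[
\min\{h_{ij}(X_1,X_2),\,h_{ij}(X_2,X_1)\}\le d_{ij}.
\]
\end{definition}

The problem is
\begin{equation}\label{global}
\max\ \{F(X_1,X_2):(X_1,X_2)\in\mathcal N^2\},
\end{equation}
where $F(X_1,X_2)$ is the sum of $t_{ij}$ over the covered pairs. Since $F$ takes
finitely many values, it attains a maximum on every nonempty set.

A point covers $(i,j)$ exactly when it covers $(j,i)$. Unless we say otherwise,
we merge the two into one \emph{pair} of weight $t_{ij}+t_{ji}$, and we let $N$
be the number of pairs.

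\section{Distances on networks}

Let $e_p=[u_p,w_p]$ and $e_q=[u_q,w_q]$ be edges of lengths $l_p$ and $l_q$, and
let $L_p\subseteq e_p$ and $L_q\subseteq e_q$ be closed subedges, possibly whole
edges. We identify $X_1\in L_p$ and $X_2\in L_q$ with their distances $x$ and $y$
from $u_p$ and $u_q$, measured along the edges. Thus $R=L_p\times L_q$ is a
rectangle, and the positions of $X_1$ and $X_2$ in the plane are affine functions
of $(x,y)$.

The \emph{linear arc segments} of an edge are its maximal subedges on which
$d(v,\cdot)$ is affine for every vertex $v$. The following facts are well
known~\cite{HGC}. The second serves only to connect our notation with that
of~\cite{LMS}.

\begin{lemma}\label{dist}
\begin{enumerate}
\item On $R$, the distance $d$ is the minimum of at most four functions, each of
which is affine or equal to $|x-y|$.
\item If $L_p$ and $L_q$ are linear arc segments, then on $R$ either $d$ is the
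minimum of two affine functions or $d=|x-y|$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. If $e_p\ne e_q$, a path from $X_1$ to $X_2$ leaves $e_p$ through one of its two
ends and enters $e_q$ through one of its two ends. For each of the four choices
the shortest length is affine in $(x,y)$. If $e_p=e_q=[u,w]$ has length $l$, then
\[
d=\min\{|x-y|,\ x+d(u,w)+l-y,\ y+d(u,w)+l-x\}.
\]
2. If $e_p\ne e_q$, then $d=\min\{d(X_1,u_q)+y,\ d(X_1,w_q)+l_q-y\}$, and both
terms are affine. For different segments of one edge, say with $x\le y$, the
first term in the display is $y-x$ and the third is redundant. If $L_p=L_q$, then
$d(u,\cdot)$ has constant slope $\pm1$ there, so the triangle inequality gives
$d\ge|x-y|$, and hence $d=|x-y|$.
\end{proof}

In~\cite{LMS}, a product of linear arc segments is either of \emph{type~1}, where
one writes $d=\min\{d_a,d_b\}$ with $d_a,d_b$ affine, or of \emph{type~2}, where
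$d$ is convex and one puts $d_a=d_b=d$. For both types $|d_a-d_b|$ is convex.

\section{Solving the problem on a network}

\subsection{Decomposing the problem}

The space $\mathcal N^2$ is a finite union of rectangles $R=L_p\times L_q$, so it
is enough to solve the restricted problem
\begin{equation}\label{local}
\max\ \{F(X):X\in R\}.
\end{equation}
From now on ``optimal'' refers to~\eqref{local}. Fix a representation
$d=\min_s d_s$ on $R$ by $m$ continuous convex functions, as provided by
Lemma~\ref{dist}. The \emph{functions of the pair} $(i,j)$ are the $2m$
continuous convex functions
\begin{align*}
g_{ij}^{12(s)}&=\|A_i-X_1\|+\alpha\,d_s(x,y)+\|X_2-A_j\|-d_{ij},\\
g_{ij}^{21(s)}&=\|A_i-X_2\|+\alpha\,d_s(x,y)+\|X_1-A_j\|-d_{ij}.
\end{align*}
A point of $R$ covers a pair if and only if some function of that pair is
nonpositive there. The \emph{level curve} of such a function $g$ is the compact
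set $\Gamma(g)=\{X\in R:g(X)=0\}$. Let $\mathcal P$ be the set of points that lie
on level curves of two different pairs.

\begin{definition}
Fix a continuous convex function $\delta$ on $R$, for instance $\delta=0$, and
put $\kappa(X)=(\delta(X),x,y)$ for $X=(x,y)$. We say that $X$ \emph{precedes}
$X'$, and write $X\prec X'$, if $\kappa(X)$ is lexicographically smaller than
$\kappa(X')$.
\end{definition}

Every nonempty compact subset of $R$ has a unique \emph{first point}, found by
minimizing $\delta$, then $x$, then $y$.

\begin{lemma}\label{order}
If $Y\prec W$ and $Y'\preceq W$, then every point of the half-open segment
$[Y,Y')$ precedes $W$.
\end{lemma}

\begin{proof}
For $0\le\lambda<1$, the vector $\kappa((1-\lambda)Y+\lambda Y')$ is
componentwise at most $(1-\lambda)\kappa(Y)+\lambda\kappa(Y')$, which is
lexicographically smaller than $\kappa(W)$.
\end{proof}

\subsection{The restricted problem}

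\begin{theorem}\label{main}
For problem~\eqref{local}, at least one of the following holds.
\begin{enumerate}
\item Every point of $R$ is optimal.
\item The first point of some level curve is optimal.
\item Some point of $\mathcal P$ is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Z$ be optimal. If $Z$ covers no pair, then $F=0$ on $R$ and 1 holds.
Otherwise choose, for each pair covered by $Z$, one of its functions that is
nonpositive at $Z$, and let $\gamma$ be the maximum of the chosen functions. A
point with $\gamma\le0$ covers every pair that $Z$ covers, so it is optimal. If
$\gamma$ has no zero in $R$, then $\gamma<0$ throughout $R$ and 1 holds.

Otherwise let $W$ be the first zero of $\gamma$; it is optimal. If two chosen
functions vanish at $W$, then 3 holds. Suppose that only one of them, $g$, does.
We claim that $W$ is the first point of $\Gamma(g)$, so that 2 holds. If not,
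take $Y\prec W$ with $g(Y)=0$. By convexity $g\le0$ on $[Y,W]$, and the other
chosen functions are negative near $W$. Hence $\gamma(U)\le0$ for some
$U\in[Y,W)$. Since $\gamma(Y)\ge g(Y)=0$, the function $\gamma$ has a zero in
$[Y,U]$. By Lemma~\ref{order} this zero precedes $W$, a contradiction.
\end{proof}

We now recall the set $\mathcal Q$ of \cite[Definition~16 and Section~4.3]{LMS}.
On a rectangle of type~1 it receives the following points for each pair $(i,j)$
and each $\tau\in\{12,21\}$: the intersection of $\Gamma(g_{ij}^{\tau(a)})$ and
$\Gamma(g_{ij}^{\tau(b)})$ if it is nonempty, and otherwise one \emph{selected}
point from each of these two curves that is nonempty. On a rectangle of type~2 it
consists of one selected point from each nonempty level curve.

\begin{corollary}[Theorem~17 of~\cite{LMS}]\label{source}
Let $R$ be of type~1 or~2, and assume one of the following.
\begin{enumerate}
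\item[(a)] Opposite pairs are merged, and each selected point is the first point
of its curve for $\delta=|d_a-d_b|$.
\item[(b)] Opposite pairs count as different in the definition of $\mathcal P$,
as printed in~\cite{LMS}, and the selected points are arbitrary.
\end{enumerate}
Then every point of $R$ is optimal, or $\mathcal Q$ contains an optimal point, or
$\mathcal P$ does.
\end{corollary}

\begin{proof}
(a) By Theorem~\ref{main} it suffices to see that $\mathcal Q$ contains the first
point of every nonempty level curve. This is clear when a point is selected from
the curve. Otherwise the curve is one of two intersecting curves
$\Gamma(g_{ij}^{\tau(a)})$, $\Gamma(g_{ij}^{\tau(b)})$. As
$|g_{ij}^{\tau(a)}-g_{ij}^{\tau(b)}|=\alpha\delta$, their intersection is the
part of either curve where $\delta=0$, so it contains the first point.

(b) The pairs $(i,j)$ and $(j,i)$ have the same functions, so $\mathcal P$ now
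contains every level curve. Cases 2 and 3 of Theorem~\ref{main} both give an
optimal point of $\mathcal P$.
\end{proof}

\subsection{The finite dominating set}

Even after merging, $\mathcal P$ may be infinite. For instance, reflecting $A_i$
in the line through $L_p$ does not change $g_{ij}^{12(s)}$, so different pairs
can share a curve. We therefore keep only one point of each intersection.

\begin{definition}\label{omega}
Let $\Omega$ consist of an arbitrary point $X_0\in R$, the first point of each
nonempty level curve, and the first point of each nonempty intersection of two
level curves of different pairs.
\end{definition}

We use Helly's theorem in the plane \cite[Section~1.3]{Matousek}: a finite family
of convex sets has a common point if each subfamily of at most three sets has
one.

\begin{proposition}\label{fds}
The set $\Omega$ contains an optimal point, and
\[
|\Omega|\le 1+2mN+4m^2\binom N2 .
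\]
\end{proposition}

\begin{proof}
The bound holds because each pair has $2m$ curves. If $X_0$ is not optimal, take
$\gamma$ and $W$ as in the proof of Theorem~\ref{main}, and let $I$ be the
nonempty set of chosen functions that vanish at $W$. It suffices to show that $W$
is the first point of $\Gamma(g)\cap\Gamma(g')$ for some $g,g'\in I$, possibly
equal.

Suppose not. The set $H=\{X\in R:X\prec W\}$ is convex by Lemma~\ref{order}, and
it meets $\Gamma(g)\cap\Gamma(g')$ for all $g,g'\in I$. In particular
$\gamma\ge0$ somewhere in $H$. Moreover, among $H$ and the sets
$\{X\in R:g(X)\le0\}$, $g\in I$, any three or fewer have a common point, since
all but $H$ contain $W$. Helly's theorem gives $Y\in H$ with $g(Y)\le0$ for all
$g\in I$. As before, $\gamma\le0$ at the points of $[Y,W)\subseteq H$ close to
$W$. Hence $\gamma$ has a zero in the convex set $H$, contrary to the choice
of~$W$.
\end{proof}

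In the setting of Corollary~\ref{source}(a) we have
$\Omega\subseteq\mathcal Q\cup\mathcal P\cup\{X_0\}$. So $\Omega$ is an FDS of
size $O(N^2)$ inside the set proposed in \cite[Corollary~18]{LMS}, and no general
position assumption is needed. The next example shows that the selection rule in
Corollary~\ref{source}(a) cannot be replaced by an arbitrary choice.

\begin{example}\label{ex}
Let $\mathcal N$ be the boundary of the square $[0,20]^2$ and let $\alpha=1/2$.
Take the top edge as $L_p$ and the bottom edge as $L_q$, so that $X_1=(x,20)$ and
$X_2=(y,0)$. This rectangle is of type~1, with $d_a=20+x+y$ and $d_b=60-x-y$. Put
\[
A_1=(2,20),\quad A_2=(2,0),\quad A_3=(4,20),\quad A_4=(4,0).
\]
Give the pairs $(1,2)$ and $(3,4)$ weight $1$ and acceptance levels $13.5$ and
$17$, both below $\|A_1-A_2\|=\|A_3-A_4\|=20$. Give the other pairs weight and
acceptance level $0$; their curves are empty.

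For our two pairs, the routes with superscript $21$ take time at least $40$. The
route $12(b)$ takes time $|x-c|+|y-c|+30-(x+y)/2\ge30-c\ge26$, where $c=2$ or
$4$. So only the functions $\varphi=2g_{12}^{12(a)}$ and $\psi=2g_{34}^{12(a)}$
matter, and expanding the absolute values gives
\begin{align*}
\varphi&=\max\{1-x-y,\ \ 3x+3y-15,\ \ 3x-y-7,\ \ 3y-x-7\},\\
\psi&=\max\{2-x-y,\ \ 3x+3y-30,\ \ 3x-y-14,\ \ 3y-x-14\}.
\end{align*}
Where $\varphi=0$, the last three terms of $\psi$ are negative, so $\psi=0$ would
force $x+y=2$. But $\varphi=-1$ on that segment. Hence $\mathcal P=\emptyset$.
Select $(1,0)$ on the curve $\varphi=0$ and $(6,4)$ on the curve $\psi=0$. Then
$F=1$ at both points of $\mathcal Q$, whereas $F(2,2)=2$, and all three
alternatives of Corollary~\ref{source} fail.

The optimal region here is a band between arcs of two curves that never meet, a
possibility overlooked in case 2(b) of the proof in~\cite{LMS}. Our rule selects
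$(2,3)$ on the curve $\varphi=0$, and this point is optimal.
\end{example}

\subsection{Complexity of the problem}

As in~\cite{LMS}, algebraic computations of bounded size are counted at unit
cost. Precisely, we work with a real RAM that can also compute the real roots of
polynomials of bounded degree exactly.

\begin{corollary}\label{time}
In this model, once the distances between vertices are known, each restricted
problem~\eqref{local} can be solved in $O(N^3)$ time and problem~\eqref{global}
in $O(|E|^2N^3)$ time.
\end{corollary}

\begin{proof}
Use $\delta=0$ and the $m\le4$ functions of Lemma~\ref{dist}. Introduce one
nonnegative variable for each norm or absolute value. The statement ``$X$ is the
first point of $\Gamma(g)\cap\Gamma(g')$'' then becomes a first-order formula of
bounded length in polynomials of degree at most two. By quantifier elimination
over the reals~\cite{BPR}, this point is found, or shown not to exist, in
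constant time. Thus $\Omega$ is built in $O(N^2)$ time, and evaluating $F$ on it
takes $O(N^3)$ time. By Proposition~\ref{fds} the best point of $\Omega$
solves~\eqref{local}. To solve~\eqref{global}, do this for the $|E|^2$ products
of two whole edges and keep the best point.
\end{proof}

Dijkstra's algorithm gives the distances between vertices in $O(|V||E|\log|V|)$
time. So Corollary~\ref{time} includes the bound $O(|V|^2|E|^2N^3)$
of~\cite{LMS}. The factor $|V|^2$ is saved because the edges are not cut into
linear arc segments.

\section{Conclusions and further research}

The dominating set theorem for two transfer points rests on two facts: the
weights are nonnegative, and a pair is covered when one of a few convex
inequalities holds. Ordering the feasible points lexicographically turns these
facts into a short proof, a valid selection rule, and an FDS with $O(|E|^2N^2)$
points for the whole network.

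Our algorithm evaluates the objective from scratch at every candidate. It would
be natural to update it along the level curves instead, and to compare the
resulting method with the original one on real networks.

\end{document}
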